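# On the Necessity of Variance Conditions for Reversible Chains and Reflection Positive Fields

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60F05, 60F15, 60G60, 60J05, 82B20.

Keywords: reflection positivity, reversible Markov chains, central limit theorems, law of the iterated logarithm, susceptibility

**Abstract**

For every stationary reflection positive real random field on $\mathbf Z^d$, we bound the sum of squares over a box, in probability, by the square of the sum. No moment or ergodicity condition is needed. If the field is also ergodic and aperiodic along each axis, then the characteristic function of the normalised sum is asymptotically at most $e^{-t^2\chi/2}$ in modulus, where $\chi\in[0,\infty]$ is the susceptibility. For such fields, every limit law at the usual normalisation has variance $\chi$. When $\chi=\infty$, all the mass escapes, and the law of the iterated logarithm fails too. The results apply to reversible Markov chains, after averaging consecutive terms, without irreducibility or integrability assumptions.

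## 1 Introduction

A central limit theorem (CLT) for dependent variables is normally proved from a bound on the variance of the partial sums. Such a bound need not be necessary, since large terms may cancel, and rare events may inflate a variance without affecting any limit law. Häggström and Rosenthal [7] studied this issue for Markov chains, where it decides whether an infinite asymptotic variance rules out the usual Monte Carlo error bars. They gave counter-examples, and asked how far the classical converse to the i.i.d. CLT extends to reversible chains.

Their problems were solved by Brown, Rosenthal and Zhou [4]; see [5] and [1] for earlier criteria based on regeneration. For a $\phi$-irreducible aperiodic chain and an integrable function, it is shown in [4] that tightness of the normalised sums is equivalent to a CLT. If the chain is reversible, tightness also forces the variance of sums of even length to grow at most linearly. The proof uses the Markov property and the potential theory of Harris chains.

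This paper shows that the converse needs neither recurrence nor the Markov property. It follows from *reflection positivity*, which reversible chains share with many lattice models of statistical mechanics, and it holds in every dimension.

In Section 3 we give two inequalities for a fixed number of terms. One bounds the characteristic function of a sum by that of a resampled sum. The other is a lower Marcinkiewicz–Zygmund inequality, with a constant depending only on the dimension.

In Section 4 we deduce, under an ergodicity assumption, that finite susceptibility is necessary for a CLT, even along a subsequence, and that it equals the limiting variance. We also extend Strassen's converse [13] to the law of the iterated logarithm (LIL). We know of no earlier results of this kind for reflection positive fields. Our subject is necessity: asymptotic normality is asserted only for Markov chains, where it comes from Kipnis and Varadhan [8].

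Section 5 lists some questions, and Sections 6 to 8 contain the main proofs.

## 2 Notation and Background

Let $Y=\{Y_x\}_{x\in\mathbf Z^d}$ be a stationary real random field, realised on its path space. For each direction $\nu$, the shift $\tau_\nu$ and the reflection $\theta_\nu$ act on functions of $Y$ by substitution. The shift replaces $Y_x$ by $Y_{x+e_\nu}$, and the reflection replaces the coordinate $x_\nu$ of each index by $-1-x_\nu$. Say that $Y$ is *reflection positive* if, for each $\nu$, its law is invariant under $\theta_\nu$ and

$$\mathbf E\big[(\theta_\nu\overline F)\,F\big]\ \ge\ 0\tag{1}$$

for all bounded measurable complex functions $F$ of $\{Y_x:x_\nu\ge0\}$. Stationarity is always included in this term.

A *box* $\Lambda$ is a product of finite integer intervals, and $\Lambda\to\infty$ means that its shortest side tends to infinity. Write $S_\Lambda=\sum_{x\in\Lambda}Y_x$, and $S_n=Y_0+\dots+Y_{n-1}$ when $d=1$. We assume no moments, and set $\mathbf{Var}(Z)=\infty$ if $Z\notin L^2$. The *susceptibility* is

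$$\chi=\sup_\Lambda\ |\Lambda|^{-1}\,\mathbf{Var}(S_\Lambda)\ \in[0,\infty].$$

It equals $\sum_x\mathbf{Cov}(Y_0,Y_x)$ when the covariances exist and are non-negative. If $Z'$ is an independent copy of $Z$, then $\mathbf{Var}(Z)=\frac12\mathbf E(Z-Z')^2$. Hence variance is lower semicontinuous under weak convergence.

Say that $Y$ is *ergodic* if every event invariant under all the shifts is trivial. Say that it is *axially ergodic* if each $\tau_\nu^2$ is ergodic on its own. The latter is what we mean by ergodic and aperiodic along each axis, and it holds for every mixing field.

The following operations respect the relevant reflections and half-spaces, so they preserve reflection positivity:

- applying a fixed affine map to all the $Y_x$;
- replacing $Y$ by its sums over the tiling of $\mathbf Z^d$ by translates of $[0,m_1)\times\dots\times[0,m_d)$;
- taking a finite linear combination of translates in some of the directions, and regarding it as a field indexed by the remaining directions.

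The last operation also preserves axial ergodicity.

**Example 1.** Let $\{X_n\}_{n\in\mathbf Z}$ be a stationary reversible Markov chain with kernel $P$ and stationary distribution $\pi$. For any measurable real $h$, let

$$Y_n=\tfrac12\big(h(X_n)+h(X_{n+1})\big).\tag{2}$$

Given $X_0$, the future and the reversed past are independent with the same law. So the left side of (1) equals $\mathbf E\,|\mathbf E[F\mid X_0]|^2$, and $Y$ is reflection positive. If $P$ is a positive operator, then $\{h(X_n)\}$ is itself reflection positive, since (1) then reads $\langle f,Pf\rangle_\pi\ge0$ with $f(X_0)=\mathbf E[F\mid X_0]$. ∎

**Example 2.** Take a spin system with compact metric spin space and any continuous symmetric nearest-neighbour interaction, at any temperature. Weak limits of its Gibbs measures on even tori are reflection positive across hyperplanes of sites [6], [2]. Let $Y_x$ be a fixed function of the spins in the cube $x+\{0,1\}^d$, invariant under the coordinate reflections of that cube. The energy and the magnetisation of the cube are examples. Then $Y$ is reflection positive in our sense, and it is axially ergodic whenever the limiting Gibbs measure is extremal. ∎

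## 3 Inequalities for a Fixed Number of Terms

The results of this section need no ergodicity. For $d=1$, let

$$V_N(t)=\frac1{4N}\sum_{k,l=0}^{N-1}\sin^2\big(t(Y_k-Y_l)\big)=\frac N8\Big(1-\Big|\frac1N\sum_{k=0}^{N-1}e^{2itY_k}\Big|^2\Big).\tag{3}$$

**Theorem 3.** *If $\{Y_n\}$ is a reflection positive sequence, then for all real $t$, all $n\ge1$ and all even $N\ge2$,*

$$\big|\mathbf E\,e^{itS_n}\big|^{\,2+N/n}\ \le\ \mathbf E\,e^{-V_N(t)}.$$

For a fixed path, $e^{-V_N(t)}$ is the characteristic function of a compound Poisson sum, with jumps drawn independently from the observed values $2(Y_k-Y_l)$. Thus Theorem 3 compares $S_n$ with a sum from which the order of the terms has been removed.

**Theorem 4.** *There is a constant $c_d<\infty$, depending only on $d$, such that for every reflection positive field on $\mathbf Z^d$ and every box $\Lambda$,*

$$\mathbf E\min\Big(1,\sum_{x\in\Lambda}Y_x^2\Big)\ \le\ c_d\,\mathbf E\min\big(1,S_\Lambda^2\big).\tag{4}$$

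*Consequently $\mathbf E\big(\sum_{x\in\Lambda}Y_x^2\big)^{p/2}\le c_d\,\mathbf E|S_\Lambda|^p$ for $0<p<2$.*

For independent centred variables and $p\ge1$, the moment inequality is one half of the theorem of Marcinkiewicz and Zygmund [9]. Theorems 3 and 4 are proved in Section 6.

**Remark 5.** Theorem 4 applies at every normalisation, and to block sums. In Example 1, suppose $(S_n-b_n)/a_n$ is tight for some constants $a_n$ and $b_n$. Divide the $n$ terms into two or more batches of equal size. Then the batch-means estimate of the standard error of $S_n$ is $O_{\mathbf P}(a_n)$, uniformly in the batch size.

## 4 Converses: What Do Limit Theorems Imply about Susceptibility?

Our main asymptotic result is proved in Section 7. Its constant is attained by i.i.d. fields.

**Theorem 6.** *Let $Y$ be reflection positive and axially ergodic. If $\Lambda_j\to\infty$ and $t_j\to t\ne0$, then*

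$$\limsup_{j\to\infty}\ \Big|\mathbf E\exp\big(it_j|\Lambda_j|^{-1/2}S_{\Lambda_j}\big)\Big|\ \le\ e^{-t^2\chi/2},$$

*where the right side is $0$ if $\chi=\infty$.*

**Corollary 7.** *Let $Y$ be reflection positive and axially ergodic.*

*(a) As $\Lambda\to\infty$, $|\Lambda|^{-1}\mathbf{Var}(S_\Lambda)\to\chi$.*

*(b) If $\chi=\infty$, then for every $K>0$,*

$$\lim_{\Lambda\to\infty}\ \sup_{b\in\mathbf R}\ \mathbf P\big[\,|S_\Lambda-b|\le K|\Lambda|^{1/2}\big]=0.$$

*(c) If $|\Lambda_j|^{-1/2}(S_{\Lambda_j}-b_j)$ converges in distribution for some $\Lambda_j\to\infty$ and some constants $b_j$, then $Y_0\in L^2$, $\chi<\infty$, and the limit has variance $\chi$.*

*Proof.* A variable with variance $v$ has characteristic function of modulus at least $1-t^2v/2$. Applying Theorem 6 with small $t$ shows that every limit point of $|\Lambda|^{-1}\mathbf{Var}(S_\Lambda)$ is at least $\chi$. This gives (a).

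If $Z$ has characteristic function $\varphi$, and $\xi$ is standard normal, then

$$e^{-1/2}\,\mathbf P[|Z-b|\le K]\le\mathbf E\,e^{-(Z-b)^2/(2K^2)}\le\mathbf E\,|\varphi(\xi/K)|.$$

So (b) follows by dominated convergence.

In (c), part (b) gives $\chi<\infty$, and hence $Y_0\in L^2$. The variance of the limit is at most $\chi$ by lower semicontinuity, and at least $\chi$ by the argument for (a). ∎

Infinite susceptibility can also be seen on a single realisation. Write $LL(v)=\log\log\max(v,e^e)$. The next theorem is proved in Section 8.

**Theorem 8.** *Let $Y$ be reflection positive and axially ergodic, with $\chi=\infty$. Then for any constants $b_\Lambda$,*

$$\sup_\Lambda\frac{|S_\Lambda-b_\Lambda|}{\sqrt{|\Lambda|\,LL(|\Lambda|)}}=\infty\qquad\text{a.s.},$$

*where the supremum is over the boxes $[0,l_1)\times\dots\times[0,l_d)$.*

For i.i.d. sequences this is Strassen's theorem [13]. For Harris chains the LIL can be studied by regeneration [5], and for reversible processes with finite asymptotic variance it was proved by Wu [15]. We obtain the following dichotomy for reversible chains, with no irreducibility assumption.

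**Corollary 9.** *In Example 1, suppose the only solutions of $P^2f=f$ in $L^2(\pi)$ are constants. Let $\chi$ be the susceptibility of (2), and let $H_n=\sum_{k=0}^{n-1}h(X_k)$.*

*(a) If $\chi<\infty$, then $n^{-1/2}(H_n-n\mathbf EY_0)\Rightarrow\mathrm{Normal}(0,\chi)$.*

*(b) If $\chi=\infty$, then for any constants $b_n$ we have $n^{-1/2}|H_n-b_n|\to\infty$ in probability, and*

$$\limsup_{n\to\infty}\frac{|H_n-b_n|}{\sqrt{n\log\log n}}=\infty\qquad\text{a.s.}$$

*Proof.* The assumption makes $\{X_n\}$ ergodic under the double shift, so $Y$ is axially ergodic. Also

$$S_n=H_n+\tfrac12\big(h(X_n)-h(X_0)\big)=\tfrac12\big(H_n+H_{n+1}-h(X_0)\big).$$

In particular $S_n-H_n$ is tight, and (b) follows from Corollary 7(b) and Theorem 8.

For (a), assume $\mathbf EY_0=0$, and put $w(X_0)=\mathbf E[Y_0\mid X_0]$. The variables $Y_k-w(X_k)$ are square-integrable martingale differences, so $\sum_{k<n}w(X_k)$ has variance $O(n)$. By [8], such a sum is a martingale with stationary square-integrable increments, plus an error which is $o(\sqrt n)$ in $L^2$. The same is then true of $S_n$. The martingale CLT applies, and Corollary 7(c) identifies the variance. ∎

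If $\pi(h^2)<\infty$, then $\chi=\lim n^{-1}\mathbf{Var}(H_n)$, which is the quantity $A$ of [7]. Otherwise the averaging in (2) is essential, as Example 14 of [7] shows. The role of $h(X_0)+h(X_1)$ for Harris chains was identified in [4].

Plain ergodicity is enough to characterise tightness.

**Proposition 10.** *Let $Y$ be reflection positive and ergodic. Then $n^{-d/2}(S_{[0,n)^d}-b_n)$ is tight for some constants $b_n$ if and only if $\chi<\infty$.*

*Proof.* Sufficiency is Chebyshev's inequality. Conversely, choose $\lambda$ such that, for all $n$,

$$c_d\,\mathbf E\min\big(1,\lambda^{-2}n^{-d}(S_{[0,n)^d}-b_n)^2\big)\le\tfrac12.$$

Let $\Delta$ be a box with odd sides, and let $n$ be a multiple of $|\Delta|$. Let $Z_k$ be the sums over the translates of $\Delta$ which tile $[0,n)^d$. Theorem 4 gives

$$\mathbf E\min\Big(1,\ \lambda^{-2}n^{-d}\sum_k\big(Z_k-b_n|\Delta|n^{-d}\big)^2\Big)\le\tfrac12 .$$

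The second argument of the minimum is at least $\lambda^{-2}|\Delta|^{-1}$ times the empirical variance of the $Z_k$. Truncating the $Z_k$ at $\pm M$ only decreases that variance. By Lemma 15(a) below, the block sums form an ergodic field. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathbf{Var}(S_\Delta)\le\lambda^2|\Delta|/2$. Every box is a disjoint union of at most $2^d$ boxes with odd sides, so $\chi\le2^{d-1}\lambda^2$. ∎

We now consider the role of the hypotheses.

**Example 11.** Reflection invariance cannot replace reflection positivity. The following is a symmetric version of Remark 13 of [7]. Concatenate i.i.d. words, each consisting of $j$ ones, $2j$ minus ones, $j$ ones and a zero. Here $j\ge0$ has probability proportional to $(1+j)^{-5/2}$. The stationary version is bounded, centred, mixing, and invariant under time reversal.

Complete words sum to zero, so $S_n$ is tight without any normalisation. But $n$ given consecutive terms all equal one with probability at least $cn^{-1/2}$. Hence $\mathbf{Var}(S_n)\ge cn^{3/2}$, and $\chi=\infty$. ∎

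**Example 12.** Let $\{\xi_k\}$ and $\{\eta_l\}$ be independent random signs. If $\sigma$ is an independent variable with $\mathbf E\sigma^2=\infty$, then $Y_k=\sigma\xi_k$ is reflection positive with $\chi=\infty$, while $n^{-1/2}S_n$ is tight. So Proposition 10 needs ergodicity.

The field $Y_{(k,l)}=\xi_k\eta_l$ (cf. [14]) is reflection positive and ergodic, with $\chi=1$. Its normalised sums converge to a product of two independent standard normals, with characteristic function $(1+t^2)^{-1/2}>e^{-t^2/2}$ for $t\neq0$. So plain ergodicity is not enough in Theorem 6. ∎

**Remark 13.** For associated (FKG) fields, Newman [10] proved that finite susceptibility implies a CLT. There the converse is easier, because every partial sum is controlled by the whole. Let $Y$ be stationary, mixing and associated, and suppose $|\Lambda|^{-1/2}(S_\Lambda-b_\Lambda)$ is tight over cubes. For $E\subseteq\Lambda$, let $m_E$ be a median of $S_E$. Association gives, for $u\ge0$,

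$$\mathbf P[S_\Lambda-m_E-m_{\Lambda\setminus E}\ge u]\ge\tfrac12\,\mathbf P[S_E-m_E\ge u],$$

and likewise for lower tails. Taking $u=0$ shows that $m_E+m_{\Lambda\setminus E}-b_\Lambda=O(|\Lambda|^{1/2})$. It follows that $|\Lambda|^{-1/2}(S_E-m_E)$ is tight, uniformly in $E$.

Tile $\Lambda$ by translates of a box $\Delta$, with sums $Z_k$, and let $Z_k'$ come from an independent copy of $Y$. Then $|\Lambda|^{-1/2}\sum\pm(Z_k-Z_k')$ is tight, uniformly in the signs and in $\Delta$. Taking random signs, the Paley–Zygmund inequality gives the same for $|\Lambda|^{-1}\sum(Z_k-Z_k')^2$. This converges to $2\,\mathbf{Var}(S_\Delta)/|\Delta|$, so $\chi<\infty$.

## 5 Some Open Problems

We have not been able to settle the following.

1. Does the moment inequality in Theorem 4 hold for $p>2$, with a constant depending only on $p$ and $d$?

2. Is plain ergodicity enough in Corollary 7(b) and Theorem 8?

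3. For $d\ge2$, can the supremum in Theorem 8 be restricted to cubes?

4. For an extremal translation-invariant Gibbs measure with finitely many spin values and finite-range interaction, does a CLT imply $\chi<\infty$ without reflection positivity or association?

## 6 Proofs of Theorems 3 and 4

We first recall the Hilbert space construction of Osterwalder and Schrader [11]. It is standard, but we include proofs of what we use.

Let $Y$ be reflection positive, fix a direction $\nu$, and write $\tau=\tau_\nu$ and $\theta=\theta_\nu$. For an interval $I$, let $\mathcal B_I$ denote the bounded measurable complex functions of $\{Y_x:x_\nu\in I\}$. By (1),

$$\langle F,G\rangle=\mathbf E[(\theta\overline F)\,G]$$

is a positive semidefinite Hermitian form on $\mathcal B_{[0,\infty)}$. Its seminorm satisfies $\|F\|\le\|F\|_{L^2}$. Let $\mathcal H$ be the Hilbert space obtained by factoring out null vectors and completing.

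For $\Phi\in\mathcal B_{[0,m)}$, define

$$[\Phi]_mF=\Phi\cdot\tau^mF,\qquad\Phi^\sharp=\tau^m\theta\Phi .$$

Thus $\Phi^\sharp$ is the mirror image of $\Phi$ within the slab $[0,m)$.

**Lemma 14.** *The map $[\Phi]_m$ defines an operator on $\mathcal H$ of norm at most $\|\Phi\|_\infty$, with adjoint $[\overline\Phi^{\,\sharp}]_m$.*

*Proof.* By stationarity and the relation $\tau^{-m}\theta=\theta\tau^m$,

$$\langle G,\Phi\,\tau^mF\rangle=\mathbf E\big[\theta(\Phi^\sharp\,\tau^m\overline G)\,F\big]=\langle\overline\Phi^{\,\sharp}\tau^mG,F\rangle .$$

So $R=[\overline\Phi^{\,\sharp}]_m[\Phi]_m$ is symmetric, and $\|R^kF\|^2\le\|F\|\,\|R^{2k}F\|$. Iterating,

$$\|RF\|\le\|F\|^{1-2^{-j}}\,\|R^{2^j}F\|^{2^{-j}}.$$

Since $\|R^kF\|\le\|\Phi\|_\infty^{2k}\|F\|_\infty$, letting $j\to\infty$ gives $\|RF\|\le\|\Phi\|_\infty^2\|F\|$. Finally, $\|[\Phi]_mF\|^2=\langle F,RF\rangle$. ∎

In particular, the shift acts on $\mathcal H$ as a self-adjoint contraction $T=[1]_1$.

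**Lemma 15.** *(a) If $Y$ is ergodic and $m_1,\dots,m_d$ are odd, then every event invariant under $\tau_1^{m_1},\dots,\tau_d^{m_d}$ is trivial.*

*(b) If $\tau^2$ is ergodic and $\Phi_1,\dots,\Phi_r\in\mathcal B_{[0,m)}$, then $\mathbf E\prod_l\tau^{k_l}\Phi_l\to\prod_l\mathbf E\Phi_l$ as the distances between the $k_l$ all tend to infinity. In particular, $\tau$ is mixing.*

*Proof.* (a) A bounded function invariant under these powers is a finite sum of bounded joint eigenfunctions $F$, with $\tau_\nu F=z_\nu F$ and $z_\nu^{m_\nu}=1$. Fix $\nu$ and such an $F\ne0$. Both $F$ and $\theta F$ are $\tau^{m_\nu}$-invariant. Approximating by local functions and shifting shows that both lie in $\mathcal B_{[0,\infty)}$, up to null sets.

Since $\langle\theta F,F\rangle=\mathbf E|F|^2>0$, the vector $F$ is non-zero in $\mathcal H$. So $z_\nu$ is an eigenvalue of $T$, and is therefore real. As $m_\nu$ is odd, $z_\nu=1$. This holds for every $\nu$, so $F$ is constant.

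(b) By the spectral theorem, $T^{2k}$ converges strongly. By the mean ergodic theorem, its limit is the projection $F\mapsto(\mathbf EF)1$. Since $T1=1$, the whole sequence $T^k$ has the same limit. For $k_1<\dots<k_r$, the expectation in question equals

$$\big\langle1,\,[\Phi_1]_mT^{k_2-k_1-m}[\Phi_2]_m\cdots T^{k_r-k_{r-1}-m}[\Phi_r]_m1\big\rangle,$$

and the result follows. ∎

The next proof is related to Berger's power inequality for the numerical radius, which Pearcy [12] proved using roots of unity. Here we also need pointwise control of the vectors that are produced.

*Proof of Theorem 3.* Let $\varphi=\mathbf Ee^{itS_n}$. We may assume $t\neq0$ and $\varphi\ne0$. Adding a constant to $Y$ does not change $V_N$, so we may also assume $\varphi>0$.

Let $Q=[e^{itY_0}]_1$, a contraction, and let $F_j=Q^j1=e^{itS_j}$. Since $\varphi=\langle1,Q^{n-j}F_j\rangle$, we have $\|F_j\|\ge\varphi$ for $j\le n$. For $0\le j<n$ put $U_j=F_j/\|F_j\|$, and read the index of $U_j$ modulo $n$. The $n$ numbers $\langle U_{j+1},QU_j\rangle$ are

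$$\frac{\|F_1\|}{\|F_0\|},\quad\dots,\quad\frac{\|F_{n-1}\|}{\|F_{n-2}\|},\quad\frac{\varphi}{\|F_{n-1}\|}.$$

They are positive with product $\varphi$, so their average is at least $\varphi^{1/n}$.

For $\alpha\in\{2\pi l/n:0\le l<n\}$, let $W_\alpha=n^{-1}\sum_{j=0}^{n-1}e^{-ij\alpha}U_j$. Orthogonality of characters gives

$$\sum_\alpha\|W_\alpha\|^2=1,\qquad\sum_\alpha\langle W_\alpha,e^{-i\alpha}QW_\alpha\rangle=\frac1n\sum_j\langle U_{j+1},QU_j\rangle\ge\varphi^{1/n}.\tag{5}$$

It also gives, on every path,

$$\sum_\alpha|W_\alpha|^2=\frac1n\sum_j|U_j|^2\le\varphi^{-2}.\tag{6}$$

By Lemma 14, the self-adjoint part of $e^{-i\alpha}Q$ is $R_\alpha=[\cos(tY_0-\alpha)]_1$. Add up, over $\alpha$, the spectral measures of $W_\alpha$ for $R_\alpha$. By (5), the result is a probability measure with mean at least $\varphi^{1/n}$. As $N$ is even, Jensen's inequality gives

$$\varphi^{N/n}\le\sum_\alpha\langle W_\alpha,R_\alpha^NW_\alpha\rangle=\mathbf E\sum_\alpha(\theta\overline W_\alpha)(\tau^NW_\alpha)\prod_{k=0}^{N-1}\cos(tY_k-\alpha).$$

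Now apply the Cauchy–Schwarz inequality to the sum over $\alpha$, on each path. By (6),

$$\varphi^{2+N/n}\le\mathbf E\max_\alpha\prod_{k=0}^{N-1}|\cos(tY_k-\alpha)|.$$

Finally, $|\cos u|\le\exp(-\frac12\sin^2u)$. With $\psi=N^{-1}\sum_ke^{2itY_k}$, we have for every $\alpha$ that

$$\frac12\sum_k\sin^2(tY_k-\alpha)\ge\frac N4(1-|\psi|)\ge\frac N8(1-|\psi|^2)=V_N(t).\qquad∎$$

*Proof of Theorem 4.* First let $d=1$ and $\Lambda=[0,n)$, and take $N=2n$. Put

$$D=\sum_{k<N}\Big(Y_k-\frac{S_N}N\Big)^2,\qquad J=\frac1{4N}\sum_{k,l<N}\min\big(1,(Y_k-Y_l)^2\big).$$

If all the differences $|Y_k-Y_l|$ are at most $1$, then $J=D/2$. If some $|Y_k-Y_l|>1$, then every $Y_j$ is more than $1/2$ away from $Y_k$ or from $Y_l$, so $J\ge1/16$. In both cases $J\ge\min(1,D)/16$.

We use the elementary bound

$$\int_0^1\sin^2(tu)\,dt=\frac12-\frac{\sin2u}{4u}\ge\frac14\min(1,u^2).$$

It gives $\int_0^1V_N(t)\,dt\ge J/4$. Also $0\le V_N(t)\le J$ for $0\le t\le1$. By concavity of $1-e^{-v}$,

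$$\int_0^1\big(1-e^{-V_N(t)}\big)\,dt\ge\frac{1-e^{-J}}4\ge\frac{\min(1,D)}{128}.$$

On the other hand, for $0\le t\le1$, Theorem 3 gives

$$\mathbf E\big(1-e^{-V_N(t)}\big)\le1-|\mathbf Ee^{itS_n}|^4\le4\,\mathbf E(1-\cos tS_n)\le8\,\mathbf E\min(1,S_n^2).$$

Since

$$\sum_{k<n}Y_k^2=\sum_{k<n}\Big(Y_k-\frac{S_n}n\Big)^2+\frac{S_n^2}n\le D+S_n^2,$$

we obtain (4) with $c_1=1025$.

For general $d$, let $\{\varepsilon_k\}$ be independent random signs. By Jensen's inequality and the case $d=1$, every reflection positive sequence $\{Z_k\}$ satisfies

$$\mathbf E\min\Big(1,\Big(\sum_{k<n}\varepsilon_kZ_k\Big)^2\Big)\le c_1\,\mathbf E\min\Big(1,\Big(\sum_{k<n}Z_k\Big)^2\Big).\tag{7}$$

Take independent sign sequences $\varepsilon^1,\dots,\varepsilon^d$, and let

$$G_\nu=\sum_{x\in\Lambda}\varepsilon^1_{x_1}\cdots\varepsilon^\nu_{x_\nu}Y_x,\qquad G_0=S_\Lambda.$$

For fixed $\varepsilon^1,\dots,\varepsilon^{\nu-1}$, the contributions to $G_{\nu-1}$ from the layers $x_\nu=k$ are consecutive terms of a reflection positive sequence. So $d$ applications of (7) give

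$$\mathbf E\min(1,G_d^2)\le c_1^d\,\mathbf E\min(1,S_\Lambda^2).$$

Given $Y$, the variable $G_d$ is a polynomial of degree $d$ in the signs, with second moment $v=\sum_\Lambda Y_x^2$. Its fourth moment is at most $9^dv^2$, by Bonami's inequality [3]. By the Paley–Zygmund inequality, $G_d^2\ge v/2$ with conditional probability at least $9^{-d}/4$. This proves (4), with $c_d=8(9c_1)^d$ for $d\ge2$.

For the moment inequality, apply (4) to $Y/\lambda$, and integrate over $\lambda>0$ against $\lambda^{p-1}\,d\lambda$. ∎

## 7 Proof of Theorem 6

We use induction on $d$, treating the case $d=1$ along the way. Assume $t>0$, and write $\tau=\tau_d$.

**Reduction to slabs.** For $m\ge1$, consider the $(d-1)$-dimensional field

$$Y^{(m)}_y=m^{-1/2}\sum_{l=0}^{m-1}Y_{(y,l)},$$

and let $\chi_m$ be its susceptibility. When $d=1$ this field is a single random variable, and $\chi_m$ is its variance. By definition, $\chi=\sup_m\chi_m$. So it suffices to prove the bound with $\chi_m$ in place of $\chi$, taking $m=1$ if $\chi_1=\infty$, and $m$ arbitrary otherwise.

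Write $\Lambda_j=\Lambda_j'\times[0,L_j)$ and $n=n_j=\lfloor L_j/m\rfloor$. If $m>1$, the last $L_j-nm$ layers contribute variance at most $m^2\chi_1|\Lambda_j'|=o(|\Lambda_j|)$. Discarding them changes the modulus of the characteristic function by $o(1)$. So, after multiplying $t_j$ by a factor tending to $1$, we may assume $L_j=nm$. Then

$$|\Lambda_j|^{-1/2}S_{\Lambda_j}=n^{-1/2}\sum_{k=0}^{n-1}Z_k,\qquad Z_k=|\Lambda_j'|^{-1/2}\sum_{y\in\Lambda_j'}\tau^{km}Y^{(m)}_y .$$

For each $j$, the sequence $\{Z_k\}_{k\in\mathbf Z}$ is reflection positive. Let $V_N$ be given by (3) for this sequence, and let $\varphi_j$ be the expectation in the theorem.

**Use of Theorem 3.** Fix $s>0$ and an even integer $K\ge2$, and put $N=Kn$. Choose positive integers $q_j$ such that $s_j=2q_jt_j/\sqrt n\to s$. For $M\ge1$, write

$$\psi_M=\frac1M\sum_{k=0}^{M-1}e^{is_jZ_k}.$$

Since $|\sin qu|\le q|\sin u|$ for positive integers $q$, formula (3) gives

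$$V_N(t_j/\sqrt n)\ge q_j^{-2}\,V_N(s_j/2)=\frac{Kt_j^2}{2s_j^2}\big(1-|\psi_N|^2\big).$$

Hence, by Theorem 3,

$$|\varphi_j|^{2+K}\le\mathbf E\exp\Big(-\frac{Kt_j^2}{2s_j^2}\big(1-|\psi_N|^2\big)\Big).\tag{8}$$

**The empirical characteristic function.** Let $\rho(s)=|\mathbf E\exp(isY^{(m)})|$ if $d=1$, and $\rho(s)=e^{-s^2\chi_m/2}$ if $d\ge2$. We claim that for every $\delta>0$,

$$\mathbf P\big[\,|\psi_N|>\rho(s)+\delta\,\big]\to0\qquad\text{as }j\to\infty.\tag{9}$$

If $d=1$, then $Z_k$ does not depend on $j$, and $\mathbf E|e^{is_jZ_0}-e^{isZ_0}|\to0$. So (9) follows from the ergodic theorem for $\tau^m$, which is mixing by Lemma 15(b).

Let $d\ge2$, and fix positive integers $p$ and $M$. For $\mathbf k=(k_1,\dots,k_{2p})$, the field

$$\sum_{l=1}^{2p}(-1)^l\,\tau^{k_lm}Y^{(m)}_y,\qquad y\in\mathbf Z^{d-1},$$

is reflection positive and axially ergodic. Let $\chi(\mathbf k)$ be its susceptibility. Expanding the power and applying the induction hypothesis to each term,

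$$\limsup_{j\to\infty}\mathbf E|\psi_M|^{2p}\le M^{-2p}\sum_{\mathbf k\in[0,M)^{2p}}e^{-s^2\chi(\mathbf k)/2}.\tag{10}$$

Suppose the distances between the $k_l$ all tend to infinity. By Lemma 15(b), the sum of the above field over a fixed box converges in law to an alternating sum of $2p$ independent copies of the corresponding sum of $Y^{(m)}$. Lower semicontinuity of the variance, and a supremum over the box, give $\liminf\chi(\mathbf k)\ge2p\chi_m$. This includes the case $\chi_m=\infty$.

As $M\to\infty$, the proportion of $\mathbf k$ having two entries within any fixed distance tends to zero. So the right side of (10) has upper limit at most $\rho(s)^{2p}$. Splitting the $N$ terms into groups of $M$ gives

$$\|\psi_N\|_{L^{2p}}\le\|\psi_M\|_{L^{2p}}+M/N.$$

Therefore $\limsup_j\|\psi_N\|_{L^{2p}}\le\rho(s)$ for every $p$. Markov's inequality, with $p\to\infty$, proves (9).

**Conclusion.** Combining (8) and (9), and then letting $K\to\infty$, we get

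$$\limsup_{j\to\infty}|\varphi_j|\le\exp\Big(-\frac{t^2}2\cdot\frac{1-\rho(s)^2}{s^2}\Big).$$

It remains to check that $\liminf_{s\to0}(1-\rho(s)^2)/s^2\ge\chi_m$. This is clear for $d\ge2$. For $d=1$ it follows from Fatou's lemma, since $1-\rho(s)^2=\mathbf E[1-\cos s(Z_0-Z_0')]$ for an independent copy $Z_0'$. ∎

## 8 Proof of Theorem 8

There is no independence here with which to apply the second Borel–Cantelli lemma. Instead, we show that a bounded LIL would produce disjoint events whose probabilities have infinite sum.

**Reductions.** Suppose the supremum is finite with positive probability, and let $Y'$ be an independent copy of $Y$. The field $Y-Y'$ is reflection positive, since a tensor product of positive semidefinite forms is positive semidefinite. It is axially ergodic by Lemma 15(b), and its susceptibility is infinite. Replacing $Y$ by $Y-Y'$, we may assume that $b_\Lambda=0$, and that $Y$ and $-Y$ have the same law.

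We work in the first coordinate direction. Let $S(l,r)$ be the sum over $[0,l)\times[0,r)^{d-1}$, and put

$$a(v)=\sqrt{v\,LL(v)},\qquad M=\sup_{l,r\ge1}\frac{|S(l,r)|}{a(lr^{d-1})}.$$

Since $\tau S(l,r)=S(l+1,r)-S(1,r)$, finiteness of $M$ implies finiteness of $\tau M$. By ergodicity, $M<\infty$ a.s. Choose $K\ge1$ such that $G=\mathbf 1_{M\le K}$ has $\mathbf EG\ge0.95$. Note that $G\in\mathcal B_{[0,\infty)}$.

**The events.** For large $j$, let

$$m_j=2^{j^2},\qquad k_j=2\big\lfloor\tfrac14\log j\big\rfloor,\qquad n_j=k_jm_j,\qquad v_j=n_jm_j^{d-1}.$$

Let $\Phi_j$ be the indicator of the event that

$$S(m_j,m_j)\ge10K\,m_j^{d/2}\qquad\text{and}\qquad|S(m_j,r)|\le K\,a(m_jr^{d-1})\ \text{ for all }r\ge1.$$

By symmetry and Corollary 7(b), the first condition has probability tending to $1/2$. The second holds when $G=1$. So $\mathbf E\Phi_j\ge0.4$ for large $j$, and then

$$\langle G,[\Phi_j]_{m_j}G\rangle=\mathbf E\big[(\theta G)\,\Phi_j\,(\tau^{m_j}G)\big]\ge0.3 .$$

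Since $\Phi_j^\sharp=\Phi_j$, the operator $[\Phi_j]_{m_j}$ is self-adjoint. Also $\|G\|\le1$, and $k_j$ is even. Jensen's inequality for the spectral measure of $G$ gives

$$\mathbf E\Big[(\theta G)\Big(\prod_{l=0}^{k_j-1}\tau^{lm_j}\Phi_j\Big)(\tau^{n_j}G)\Big]=\big\langle G,[\Phi_j]_{m_j}^{k_j}G\big\rangle\ge0.3^{k_j}\ge\frac1j.\tag{11}$$

The product inside this expectation is the indicator of an event. Let $E_j$ be that event translated by $-n_j/2$, so that its $k_j$ middle slabs fill $[-n_j/2,n_j/2)$. By (11), $\sum_j\mathbf P(E_j)=\infty$.

**Disjointness.** Suppose $E_u$ and $E_j$ both occur, where $u<j$ are large. Let $Z$ be the sum of $Y$ over $[-n_j/2,n_j/2)\times[0,m_j)^{d-1}$, a box of volume $v_j$. On $E_j$,

$$Z\ge10K\,k_jm_j^{d/2}=10K\sqrt{k_jv_j}.$$

Now cut the same box at $\pm n_u/2$. On $E_u$, the two outer factors in (11) bound the sum over each outer piece by $Ka(v_j)$. The middle piece consists of $k_u$ slabs, and the second condition in $\Phi_u$ bounds its sum by $k_uK\,a(m_um_j^{d-1})$. This is at most $Ka(v_j)$, because $k_u^2m_u\le n_j$. Hence

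$$Z\le3K\sqrt{v_j\,LL(v_j)}.$$

Together these bounds give $100\,k_j\le9\,LL(v_j)$. For large $j$ this is impossible, since $k_j\ge\frac13\log j$ and $LL(v_j)\le3\log j$.

So the events $E_j$ are pairwise disjoint from some index on, which contradicts $\sum_j\mathbf P(E_j)=\infty$. ∎
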